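\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assume}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\calF}{\mathcal F}
\newcommand{\calG}{\mathcal G}
\newcommand{\calH}{\mathcal H}
\newcommand{\calU}{\mathcal U}
\newcommand{\calV}{\mathcal V}
\newcommand{\calX}{\mathcal X}
\newcommand{\llb}{\lambda_{\mathrm{LB}}}
\newcommand{\lub}{\lambda_{\mathrm{UB}}}
\newcommand{\jscm}{J_{\mathrm{SCM}}}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Instance-optimal sampling for large-scale\\ parameter-dependent Hermitian eigenproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}
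\maketitle

\begin{abstract}
We ask how many large-scale operations are needed to enclose the smallest eigenvalue of a Hermitian matrix that depends affinely on a parameter in a cube in $\R^P$. Our benchmark is the cheapest rigorous computation for the matrix at hand, and no eigenvalue gap is assumed. For the Successive Constraint Method and every fixed $P$, we give a sampling strategy that matches the best sample set, up to a polylogarithmic factor in the number of samples and a logarithmic factor in the tolerance. When eigenvectors may be used as well, a deterministic method with polylogarithmic overhead exists if and only if $P\le2$. Our method solves projected linear systems, computes up to $P+1$ times as many eigenpairs per sample as its competitor, and loses a factor six in the tolerance. For $P\ge3$ its cost is polynomial in the optimal cost, up to logarithms, and a quadratic loss is unavoidable. Greedy sampling does not have this property: for $P=2$ it may need of the order of $\eps^{-1/2}$ samples for tolerance $\eps$ where nine suffice. Computations on reduced quantities are not counted.
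\end{abstract}

\noindent\textbf{Keywords.} parameter-dependent eigenvalue problem, Successive Constraint Method, subspace acceleration, instance optimality, convex approximation

\section{Introduction}

Consider a Hermitian matrix $A(\mu)\in\C^{N\times N}$ that depends on a parameter $\mu\in D\subset\R^P$, with eigenvalues $\lambda_1(\mu)\le\lambda_2(\mu)\le\cdots$. We seek rigorous lower and upper bounds for
\begin{equation}\label{eq:problem}
 \lambda(\mu):=\lambda_1(\mu),\qquad \mu\in D,
\end{equation}
whose difference, the \emph{width}, is at most $\eps$ on all of $D$. For large $N$, only a few eigenproblems of full size can be afforded, and one has to decide at which parameters to solve them. Such bounds are needed, for example, for the coercivity constants in reduced basis error estimators~\cite{RHP}. We work in the following setting.

\begin{assume}[Affine family]\label{assum}
The domain is $D=[-1,1]^P$ and
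\[
 A(\mu)=A_0+\mu_1A_1+\dots+\mu_PA_P
\]
with Hermitian matrices satisfying $\|A_q\|_2\le1$ for $q=0,\dots,P$.
\end{assume}

Throughout, $Q=P+1$, $0<\eps\le1/2$ and $L=\log(2/\eps)$. Positive constants $c$ and the constants in $O(\cdot)$ depend only on $P$.

The Successive Constraint Method (SCM) of Huynh, Rozza, Sen and Patera~\cite{HRSP} bounds~\eqref{eq:problem} by means of sampled eigenvalues and Rayleigh quotients. Sirkovi\'c and Kressner~\cite{SK} showed that its lower bound is the best that the sampled eigenvalues permit, and obtained new bounds from the span of the sampled eigenvectors. Both methods sample greedily, where the bounds differ most. Exponential convergence is proved in~\cite{SK} for one parameter, a simple eigenvalue and Chebyshev nodes. Manucci, Mengi and Guglielmi~\cite{MMG} proved uniform convergence of a greedy variant for any number of parameters. Further convergence estimates for reduced eigenproblems, based on analyticity, can be found in~\cite{HN,Sri}.

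These results leave open whether a sampling strategy comes close to the best that can be done for a given family. For coercive linear systems, the reduced basis greedy algorithm inherits the decay rate of the Kolmogorov widths~\cite{BCD}. For~\eqref{eq:problem}, an accurate subspace is not enough, because one must also rule out eigenvectors that have not been seen. We therefore compare with the cheapest rigorous computation, including one designed for the given family. This is instance optimality in the sense of~\cite{FLN}. The closest results that we know concern convex geometry, where SCM corresponds to sandwich algorithms. They give worst-case rates~\cite{Kam,Rote}, the exact reconstruction of polytopes~\cite{DEY}, and, for curves in the plane, a comparison with the best approximation of the given curve~\cite{DDY}.

Under Assumption~\ref{assum}, and without any condition on gaps or crossings, we prove the following.
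\begin{enumerate}
\item For every $P$, the SCM bounds can be brought to width $\eps$ with $O(L^4)$ times as many samples as the best sample set needs for width $c\eps/L$ (Theorem~\ref{thm:scm}).
\item Suppose that some rigorous method reaches width $\eps$ with $n$ large-scale operations. These may be eigensolves for $\ell+1$ eigenpairs, products and linear solves. Our subspace method, which computes $Q\ell+1$ eigenpairs per sample, reaches width $6\eps$ with
\[
 (\ell+1)(n+1)^{\lceil P/2\rceil^3}L^{O(1)}
\]
operations (Theorem~\ref{thm:main} and Corollary~\ref{cor:opt}). For $P\le2$ this is linear in $n$. Greedy sampling admits no such bound for $P=2$, even with the sharpest possible eigenvalue bounds (Example~\ref{ex:greedy}).
\item For $P\ge3$, no deterministic method achieves an exponent below two (Theorem~\ref{thm:three}).
\end{enumerate}
The second result rests on a converse to the limitation found in~\cite{SK}. Once a certain linear program excludes unseen eigenvectors, polylogarithmically many linear solves per cell of a triangulation give an accurate subspace, even where the gap vanishes (Theorem~\ref{thm:subspace}). We assume exact arithmetic and count only operations with the large matrices. The auxiliary geometric computations are expensive, so these are complexity results and we report no experiments.

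Section~\ref{sec:scm} treats SCM and Section~\ref{sec:sub} treats subspace methods. Section~\ref{sec:three} contains the obstruction for three or more parameters. Section~\ref{sec:ext} records a consequence for general concave functions.

\section{Successive Constraint Method}\label{sec:scm}

We identify $y=(y_0,\dots,y_P)\in\R^Q$ with the affine function $y(\mu)=y_0+\sum_p\mu_py_p$. For a unit vector $v$, let
\[
 R(v)=(v^*A_0v,\dots,v^*A_Pv)\in[-1,1]^Q .
\]
Then $\lambda$ is the pointwise minimum of the functions $R(v)$. In particular, it is concave and $|\lambda|\le Q$.

\subsection{Bounds and benchmark}

A sample at $\nu\in D$ provides $\lambda(\nu)$ and $y_\nu=R(v_\nu)$ for a corresponding unit eigenvector $v_\nu$. A finite nonempty sample set $C$ gives the bounds $\llb\le\lambda\le\lub$, where
\begin{align}
 \lub(\mu;C)&=\min_{\nu\in C}y_\nu(\mu),\nonumber\\
 \llb(\mu;C)&=\min\big\{y(\mu):\ y\in\R\times[-1,1]^P,\ y(\nu)\ge\lambda(\nu)\text{ for }\nu\in C\big\}.\label{eq:lb}
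\end{align}
These are the bounds of~\cite{HRSP}, with the bounding box replaced by the norm bounds on $A_1,\dots,A_P$. Let $\jscm(\eps)$ be the smallest size of a set $C$ that gives width at most $\eps$ for some choice of eigenvectors. This number depends on the family and is unknown to the algorithm.

The two bounds can be treated in the same way. For each, we introduce a box $X\subset\R^Q$, a convex function $\varphi$ on $X$ and a computable minorant $\varphi_C$:
\[
\begin{array}{llll}
\text{upper:}& X=D\times[-Q,Q],&\varphi(\mu,t)=t-\lambda(\mu),&\varphi_C(\mu,t)=t-\lub(\mu;C),\\[1mm]
\text{lower:}& X=[-2Q,2Q]\times[-1,1]^P,&\varphi(y)=\max_D(\lambda-y),&\varphi_C(y)=\max_C(\lambda-y).
\end{array}
\]
On either side, $\varphi_C$ is a maximum of $|C|$ affine functions and increases with $C$. Both $\varphi$ and $\varphi_C$ are $Q$-Lipschitz in the maximum norm. If $C$ gives width at most $\delta$, then
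\begin{equation}\label{eq:competitor}
 \varphi-\delta\le\varphi_C\le\varphi\quad\text{on }X .
\end{equation}
This is clear on the upper side. On the lower side, $y+\varphi_C(y)$ is feasible in~\eqref{eq:lb}, so it is at least $\lambda-\delta$ on $D$.

\subsection{Probing a polytope}

Our basic step is the center of gravity method~\cite{NY}. We need it in a form that also controls $\lub$.

\begin{lemma}\label{lem:probe}
Let $S\subset D\times[-3Q,3Q]$ be a polytope with nonempty interior and let $0<\delta\le1/2$. With $O(\log(1/\delta))$ samples one finds $(\hat\mu,\hat t)\in S$, with $\hat\mu$ among the samples, such that
\[
 \hat t-\lambda(\hat\mu)\le t-\lub(\mu)+\delta\qquad\text{for all }(\mu,t)\in S .
\]
Here $\lub$ is formed from these samples.
\end{lemma}
\begin{proof}
Let $S_0=S$. Given $S_j$, take its centroid $z_j=(\nu_j,t_j)$, sample at $\nu_j$, and set
\[
 h_j(\mu,t)=t-y_{\nu_j}(\mu),\qquad S_{j+1}=S_j\cap\{h_j\le h_j(z_j)\}.
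\]
A cut through the centroid leaves at most the fraction $1-1/e$ of the volume~\cite{Gru}. With $\rho=\delta/(8Q)$, we thus have $\vol S_k<\rho^Q\vol S$ for some $k=O(\log(1/\delta))$. Let $z_*$ minimize the convex function $\psi=\max_{j<k}h_j=t-\lub$ on $S$. The set $z_*+\rho(S-z_*)$ contains a point $z$ that was cut off in some step $j$. Since $|\psi|\le4Q$,
\[
 t_j-\lambda(\nu_j)=h_j(z_j)<h_j(z)\le\psi(z)\le\psi(z_*)+\delta .
\]
Take for $(\hat\mu,\hat t)$ the centroid with the smallest value $h_j(z_j)$.
\end{proof}

We call this \emph{probing} $S$ with accuracy $\delta$. Let $Y$ be a polytope or a finite set of affine functions with $|y|<3Q$ on $D$, and put $\bar y(\mu)=\max_{y\in Y}y(\mu)$. Probing $Y$ means probing $\{(\mu,t):\bar y(\mu)\le t\le3Q\}$. It yields a sample $\hat\mu$ with
\begin{equation}\label{eq:probeY}
 \lambda(\hat\mu)-\bar y(\hat\mu)\ge\max_D(\lub-\bar y)-\delta .
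\end{equation}
On either side, probing a simplex $S\subset X$ and adding the samples to $C$ ensures
\begin{equation}\label{eq:probeS}
 \min_S\varphi_C\ge\min_S\varphi-\delta .
\end{equation}
On the upper side this is Lemma~\ref{lem:probe}. On the lower side it follows from~\eqref{eq:probeY}, from $\lub\ge\lambda$, and from the minimax identity $\max_D(\lambda-\bar y)=\min_S\varphi$.

\subsection{Sampling strategy}

A sample at a point of large error may improve the bounds only very locally. We therefore grow a simplex on which the error is large, until it cannot be enlarged. The next lemma shows that a bounded number of trials decides this.

\begin{lemma}\label{lem:grow}
There is a constant $K=K(Q)$ with the following property. For every $Q$-dimensional simplex $S\subset\R^Q$ there is a family $\calF(S)$ of at most $K$ simplices, each of volume at least $2\vol S$, such that every compact convex set $Z$ with
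\[
 \vol(Z\cap S)\ge\frac{\vol S}{Q+1}\qquad\text{and}\qquad\vol Z\ge K\vol S
\]
contains a member of $\calF(S)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{algorithm}[ht]
\caption{SCM with simplex growth}\label{alg:scm}
\begin{algorithmic}[1]
\REQUIRE Tolerance $\eps$. Put $\delta=c\eps/L$ and $s_j=\eps/2-2(j+1)\delta$.
\ENSURE Sample set $C$ with $\lub-\llb\le\eps$ on $D$.
\STATE sample at $0$; all samples are added to $C$, and all probes have accuracy $\delta$
\WHILE{there is $\mu\in D$ with $\lub(\mu;C)-\llb(\mu;C)>\eps$}
\STATE let $z=(\mu,\lub(\mu;C))$ on the upper side, and let $z$ minimize~\eqref{eq:lb} on the lower side
\STATE on each side, store $\Omega=\{x\in X:\varphi_C(x)\le\delta\}$
\STATE sample at $\mu$ and select a side whose bound had error at least $\eps/2$ at $\mu$
\STATE probe a simplex $S\subset X$ of volume $(\delta/Q)^Q/Q!$ within maximum distance $\delta/Q$ of $z$
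\FOR{$j=0,1,2,\dots$}
\STATE probe all $S'\in\calF(S)$ with $S'\subset\Omega$
\STATE if one of them has $\min_{S'}\varphi_C\ge s_{j+1}$, replace $S$ by it; otherwise exit the for loop
\ENDFOR
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\subsection{Computational complexity}

\begin{theorem}\label{thm:scm}
Let $c=c(P)$ be sufficiently small. For every family satisfying Assumption~\ref{assum}, Algorithm~\ref{alg:scm} stops after $O\big(L^4\,\jscm(c\eps/L)\big)$ samples.
\end{theorem}
\begin{proof}
Let $n=\jscm(\delta)$. By~\eqref{eq:competitor}, on each side there are affine functions $h_1,\dots,h_n$ with $\varphi-\delta\le\max_ih_i\le\varphi$.

Consider one pass of the while loop. On the selected side, $\varphi(z)\ge\eps/2$, and $\varphi_C(z)\le0$ held when $\Omega$ was stored. By Lipschitz continuity, the first simplex lies in $\Omega$ and has $\min_S\varphi\ge\eps/2-\delta$. By~\eqref{eq:probeS} and the rule in line~9, step $j$ of the for loop starts with
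\begin{equation}\label{eq:invariant}
 S\subset\Omega,\qquad\min_S\varphi_C\ge s_j,\qquad\vol S\ge2^j(\delta/Q)^Q/Q!.
\end{equation}
Since $S\subset X$, we have $j=O(\log(1/\delta))$. For small $c$ this gives $s_j>\delta$ in all steps. A pass therefore takes $O(L)$ probes and $O(L^2)$ samples, and its final simplex is disjoint from all later sets $\Omega$ on that side.

Suppose that the pass ends in step $j$ with the simplex $S$. Define the convex sets
\[
 Z_{ij}=\Omega\cap\{h_i\ge s_j-\delta\},\qquad i=1,\dots,n .
\]
On $S$ we have $\max_ih_i\ge s_j-\delta$, so the convex sets $S\cap\{h_i<s_j-\delta\}$ have no common point. By Helly's theorem, at most $Q+1$ of them already have no common point. Hence some $i$ satisfies
\begin{equation}\label{eq:overlap}
 \vol(Z_{ij}\cap S)\ge\vol S/(Q+1).
\end{equation}
If $Z_{ij}$ contained some $S'\in\calF(S)$, then $\min_{S'}\varphi\ge s_j-\delta$. Probing would give $\min_{S'}\varphi_C\ge s_{j+1}$, and the pass would not have ended. Thus Lemma~\ref{lem:grow} implies $\vol Z_{ij}<K\vol S$.

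We charge the pass to its side and to $(i,j)$. The sets $Z_{ij}$ only shrink as the algorithm proceeds. Removing $S$ reduces the volume of the charged set by at least the fraction $1/(K(Q+1))$. At the time of a charge, this volume is at least a constant times $\delta^Q$, by~\eqref{eq:invariant} and~\eqref{eq:overlap}. Each of the $O(nL)$ sets is therefore charged $O(L)$ times. This gives $O(nL^2)$ passes and $O(nL^4)$ samples.
\end{proof}

\section{Subspace approach}\label{sec:sub}

We now admit methods that use the eigenvectors themselves. For a subspace $\calV\subset\C^N$, let $\lambda_\calV(\mu)\ge\lambda(\mu)$ be the smallest Ritz value of $A(\mu)$ on $\calV$. Put
\[
 \kappa=\lfloor Q/2\rfloor=\lceil P/2\rceil .
\]
We use the upper bound theorem in the following form~\cite[Sections~5.5 and~6.5]{Mat}. A polytope in $\R^Q$ defined by $n$ inequalities has $O(n^\kappa)$ vertices, and its boundary can be triangulated with $O(n^\kappa)$ simplices.

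\subsection{A limitation on reliable methods}

A \emph{method of order} $\ell\ge0$ accesses the family only through the following operations.
\begin{itemize}
\item[(E)] For $\mu\in D$, obtain the $\ell+1$ smallest eigenvalues of $A(\mu)$ and orthonormal eigenvectors.
\item[(M)] For $x\in\C^N$, obtain $A_0x,\dots,A_Px$.
\item[(S)] For $\mu\in D$, $\sigma\in\R$, a subspace $\calU$ spanned by vectors from earlier operations and $b\perp\calU$, obtain a nonzero pair $(z,\omega)\in\calU^\perp\times\C$ with $(A(\mu)-\sigma I)z-\omega b\in\calU$.
\end{itemize}
Operation (S) solves a projected linear system; the factor $\omega$ makes it meaningful for singular systems too. When an answer is not unique, any correct answer may be returned. The \emph{cost} is the number of operations. A method is \emph{reliable} if its bounds are valid for every family satisfying Assumption~\ref{assum} and all correct answers. The sampled data in~\cite{SK} consist of $\ell$ eigenvectors, their products with the $A_q$, and $\ell+1$ eigenvalues, so they are of order $\ell$.

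For a finite set $C\subset D$, define the concave function
\begin{equation}\label{eq:eta}
 \eta_\ell(\mu;C)=\min\big\{y(\mu):\ y\in[-1,1]^Q,\ y(\nu)\ge\lambda_{\ell+1}(\nu)\text{ for }\nu\in C\big\},
\end{equation}
and let
\[
 J_\ell(\eps)=\min\big\{|C|:\ \eta_\ell(\cdot\,;C)\ge\lambda-\eps\text{ on }D\big\}.
\]
This number depends only on the functions $\lambda_1$ and $\lambda_{\ell+1}$. It is finite, because any sufficiently fine grid qualifies.

\begin{lemma}\label{lem:weyl}
Let $N>(Q+1)\ell$. Then~\eqref{eq:eta} is feasible. For each $\mu\in D$ there is a subspace $\calU(\mu)$, spanned by at most $Q\ell$ eigenvectors sampled on $C$, such that $v^*A(\mu)v\ge\eta_\ell(\mu;C)$ for all unit vectors $v\perp\calU(\mu)$. In particular, $\lambda_{Q\ell+1}\ge\eta_\ell(\cdot\,;C)$.
\end{lemma}
\begin{proof}
If $v$ is orthogonal to the first $\ell$ eigenvectors at $\nu$, then $R(v)$ satisfies the constraint at $\nu$ and lies in $[-1,1]^Q$. Any $Q+1$ sample constraints can thus be satisfied within the box, and Helly's theorem gives feasibility. By linear programming duality, the minimum in~\eqref{eq:eta} is unchanged if we keep only the box and at most $Q$ suitable sample constraints. Let $\calU(\mu)$ be spanned by the first $\ell$ eigenvectors at those samples. The last claim follows from the Courant--Fischer theorem.
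\end{proof}

The following result extends the construction in~\cite[Theorem~2.3]{SK}.

\begin{theorem}\label{thm:limit}
Suppose that a reliable method of order $\ell$ has cost less than $N/((Q+1)(\ell+1))$ on some family, and that it applies \textup{(E)} on the set $C$. Then its lower bound is at most $\eta_\ell(\cdot\,;C)$. If its width is at most $\eps$, then $|C|\ge J_\ell(\eps)$.
\end{theorem}
\begin{proof}
Let $\calX$ be spanned by the eigenvectors from (E), the vectors $x$ from (M) and the vectors $z$ from (S). Since $(Q+1)\dim\calX<N$, there is a unit vector $w$ orthogonal to $\calX$ and to all $A_q\calX$. For $y$ feasible in~\eqref{eq:eta}, put
\[
 \bar A_q=(I-ww^*)A_q(I-ww^*)+y_qww^* .
\]
This family satisfies Assumption~\ref{assum} and agrees with $A$ on $\calX$. At $\nu\in C$, the returned eigenpairs are still the $\ell+1$ smallest, because $y(\nu)\ge\lambda_{\ell+1}(\nu)$. All answers are therefore correct for $\bar A$, whose smallest eigenvalue is at most $y(\mu)$. This proves the first claim. The second follows because the upper bound is at least $\lambda$.
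\end{proof}

\subsection{Failure of greedy sampling}

Better bounds alone do not bring the greedy strategy close to $J_\ell(\eps)$.

\begin{example}\label{ex:greedy}
Let $P=2$, $\ell\ge1$ and $s=1/10$. Let $A(\mu)$ be the direct sum of
\[
 \begin{bmatrix}\frac14+\mu_1&\mu_2\\ \mu_2&\frac14-\mu_1\end{bmatrix}
\]
and five large multiples of the identity, with the factors $0$, $s(\frac14\pm\mu_1)$ and $s(\frac14\pm\mu_2)$. Then
\[
 \lambda(\mu)=\min\{0,\tfrac14-\|\mu\|_2\},\qquad\lambda_{\ell+1}(\mu)=\min\{0,s(\tfrac14-\|\mu\|_\infty)\}.
\]
Start with the center and the corners of $D$, and suppose that every returned eigenvector lies in a single block. The span $\calV$ of these vectors contains the $2\times2$ block and is invariant under the family. Hence $\lambda_\calV=\lambda$, and $\min\{\lambda_\calV,\eta_\ell\}$ is a rigorous lower bound. By Theorem~\ref{thm:limit}, neither bound can be improved. Adding the four samples $(\pm\frac14,\pm\frac14)$ gives $\eta_\ell=\lambda_{\ell+1}$. So nine samples give width zero.

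Now sample greedily, at a maximizer of $\lambda-\eta_\ell$. At all times, $\eta_\ell$ is concave with values in $[-3s/4,0]$. It is therefore $(3s/2)$-Lipschitz on the disc $\|\mu\|_2\le\frac12$, which contains all points with $\lambda>\eta_\ell$. Outside the disc $\|\mu\|_2\le\frac14$, the function $\lambda$ has radial slope $-1$. All greedy samples thus lie in this smaller disc. If it contains $n\ge2$ samples, some unit vector $u$ satisfies $u^T\nu\le\rho:=\frac14\cos(\pi/n)$ for all of them. The function $y(\mu)=\frac s2(\rho-u^T\mu)$ is nonnegative at these samples and at least $-3s/4$ at the corners, so it is feasible in~\eqref{eq:eta}. At $\mu=u/4$ the width is therefore at least $\frac s8(1-\cos(\pi/n))$. Greedy sampling needs at least $c\eps^{-1/2}$ samples.
\end{example}

\subsection{Construction of the subspace}

We next show that the obstruction in Theorem~\ref{thm:limit} is essentially the only one. A Schur complement reduces the eigenproblem to positive definite linear systems. For these we use logarithmically spaced reference points, as in~\cite{MPT}, and Neumann series, as in~\cite{BC}.

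\begin{theorem}\label{thm:subspace}
Let $C$ be sampled with order $m$, where $N>(Q+1)m$. Let $U=\min_{j\le n}R(v_j)$ for sampled unit vectors $v_j$, and suppose that
\begin{equation}\label{eq:goal}
 \eta_m(\cdot\,;C)\ge U-4\eps\quad\text{on }D .
\end{equation}
Then one can compute a subspace $\calV$ with $\lambda_\calV-6\eps\le\lambda\le\lambda_\calV$ on $D$. Only \textup{(M)} and \textup{(S)} are used, and both the cost and $\dim\calV$ are $O\big((m+1)n^\kappa L^{2Q+2}\big)$.
\end{theorem}
\begin{proof}
By the upper bound theorem, $D$ is a union of $O(n^\kappa)$ simplices, on each of which $U$ equals one $R(v_j)$. We describe the vectors that one simplex contributes to $\calV$.

Let $\nu_1,\dots,\nu_Q$ be its vertices and put $a=R(v_j)-4\eps$. Let $\calU$ be spanned by $v_j$ and the spaces $\calU(\nu_i)$ of Lemma~\ref{lem:weyl}, so that $\dim\calU\le Q^2m+1$. With respect to $\calU\oplus\calU^\perp$, write
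\[
 A(\nu_i)-a(\nu_i)I=\begin{bmatrix}G_i&B_i^*\\B_i&H_i\end{bmatrix}.
\]
Then $\|B_i\|_2\le Q$, and $0\preceq H_i\preceq3QI$ by~\eqref{eq:goal}. For barycentric coordinates $\xi$ and $E\in[\eps,2Q]$, put $B=\sum_i\xi_iB_i$ and $H=\sum_i\xi_iH_i+EI$.

We first approximate $z_*=-H^{-1}Bx$ for $x\in\calU$. Let $\rho=\eps/(6Q^2)$. Round $\max\{\xi_i,\rho\}$ and $E$ up to powers of two, $\hat\xi_i$ and $\hat E$, and put $\hat H=\sum_i\hat\xi_iH_i+\hat EI$. Only $O(L^{Q+1})$ matrices $\hat H$ occur, and
\[
 H\preceq\hat H\preceq2H+2\rho\sum_iH_i\preceq3H .
\]
Hence
\[
 T=I-\hat H^{-1}H=\hat H^{-1}\Big(\sum_i(\hat\xi_i-\xi_i)H_i+(\hat E-E)I\Big)
\]
is self-adjoint in the $H$-inner product, with spectrum in $[0,2/3]$. The vector $z_k=-\sum_{r<k}T^r\hat H^{-1}Bx$ satisfies $z_*-z_k=T^kz_*$. For a suitable $k=O(L)$ we obtain
\begin{equation}\label{eq:neumann}
 \|z_*-z_k\|_H^2\le(2/3)^{2k}Q^2\eps^{-1}\|x\|_2^2\le\eps\|x\|_2^2 .
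\end{equation}
For fixed $\hat H$, fixed $i$ and a basis vector $x$ of $\calU$, the sum $\sum_{r<k}T^r\hat H^{-1}B_ix$ is a polynomial of degree less than $k$ in the $Q+1$ variables $\hat\xi-\xi$ and $\hat E-E$. Each of its $O(L^{Q+1})$ coefficients is obtained from those of the preceding degree by $O(1)$ products and one solve with $\hat H$. Up to scaling, such a solve is an operation (S). We include $\calU$ and all these coefficients in $\calV$. This gives the stated cost, and $z_k\in\calV$ for all $\xi$, $E$ and $x$.

Now let $\mu=\sum_i\xi_i\nu_i$ and choose $E=\max\{\eps,a(\mu)-\lambda_\calV(\mu)\}\le2Q$. The quadratic form $q$ of $A(\mu)-(a(\mu)-E)I$ is nonnegative on $\calV$. For $x\in\calU$ and $z\perp\calU$, completing the square gives $q(x+z)=q(x+z_*)+\|z-z_*\|_H^2$. By~\eqref{eq:neumann},
\[
 q(x+z)\ge q(x+z_k)-\|z_k-z_*\|_H^2\ge-\eps\|x\|_2^2 .
\]
Therefore
\[
 \lambda(\mu)\ge a(\mu)-E-\eps=\min\{U(\mu)-6\eps,\ \lambda_\calV(\mu)-\eps\}.
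\]
Finally, $U(\mu)\ge\lambda_\calV(\mu)$ because $v_j\in\calV$.
\end{proof}

\subsection{Sampling strategy}

It remains to achieve~\eqref{eq:goal}, with $m=Q\ell$, using few samples and a function $U$ with few pieces. To this end we search for the affine pieces of an optimal $\eta_\ell$ among the \emph{candidates}
\[
 \calG=(\eps/Q)\mathbb Z^Q\cap[-2,2]^Q .
\]
A candidate $a$ is \emph{refuted} once $a(\nu)<\lambda(\nu)$ at some sample $\nu$. From now on, all probes have accuracy $\eps$, and $U$ is the minimum of the functions $y_\nu$ over the initial sample and the samples taken within probes. Other samples do not enter $U$. For $\mu\in D$, put
\[
 \calH(\mu)=\{a\in\calG:\ a(\mu)<U(\mu)-\eps\}.
\]
This is the intersection of $\calG$ with a halfspace. By~\eqref{eq:probeY}, probing a set $Y\subset\calG$ either refutes all its members or ensures $U\le\bar y+\eps$ on $D$. Since $U$ only decreases, we conclude:
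\begin{equation}\label{eq:dichotomy}
 \text{if a probed set $Y$ is later contained in some $\calH(\mu)$, then its probe refuted all of $Y$.}
\end{equation}

We need the following theorem on Mnets for halfspaces~\cite{MR,DGJM}. Given $W$ points in $\R^Q$ and $0<k\le W$, there are $O((W/k)^\kappa)$ subsets, each with at least $ck$ points, such that every halfspace containing at least $k$ of the points contains one of these subsets. The same holds for points with rational weights of total $W$. Indeed, replace each point by a small cluster of size proportional to its weight, and replace each resulting subset by the points whose clusters it meets.

\begin{lemma}\label{lem:sieve}
Let $\calG$ carry nonnegative rational weights of total $W$. With $O((1+W)^\kappa\log(2+W))$ probes one can ensure that, at all later times and for all $\mu$, the unrefuted candidates in $\calH(\mu)$ have weight at most $1$.
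\end{lemma}
\begin{proof}
We proceed in rounds. In each round, restrict the weights to the candidates that are unrefuted at its start. For $k=1,2,4,\dots$, up to their total weight, probe all sets of an Mnet with threshold $k$. A round takes $O((1+W)^\kappa)$ probes.

Fix a set $\calH(\mu)$ that occurs at a later time. Suppose that its unrefuted weight at the start of a round lies in $[k,2k)$, for a power of two $k\ge1$. It then contains a probed set of weight at least $ck$, which is refuted by~\eqref{eq:dichotomy}. So its unrefuted weight drops by the factor $1-c/2$ in every round until it is below $1$. Hence $O(\log(2+W))$ rounds suffice.
\end{proof}

We call this \emph{sieving} the weights. Algorithm~\ref{alg:sub} combines it with weight doubling~\cite{Cla,Lit} and with the dyadic blocks of Bentley and Saxe~\cite{BS}. Progress is measured, for slopes $g\in[-1,1]^P$, by
\begin{equation}\label{eq:Gamma}
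 \Gamma(g)=\max_{\mu\in D}\big(U(\mu)-g^T\mu\big)-\max_{\nu\in C}\big(\lambda_{m+1}(\nu)-g^T\nu\big),\qquad\Sigma=\{g:\Gamma(g)>3\eps\}.
\end{equation}
The first maximum is attained at a \emph{vertex} of $U$, that is, at a vertex of one of the polytopes on which $U$ is affine.

\begin{algorithm}[ht]
\caption{Subspace method with weighted candidates}\label{alg:sub}
\begin{algorithmic}[1]
\REQUIRE Tolerance $\eps$ and $\ell\ge0$. All samples have order $m=Q\ell$ and are added to $C$.
\ENSURE Subspace $\calV$ with $\lambda_\calV-6\eps\le\lambda\le\lambda_\calV$ on $D$.
\STATE sample at $0$; set $s=0$ and $w_0=1/|\calG|$ on $\calG$
\WHILE{$\max_g\Gamma(g)>4\eps$}
\STATE sample the vertex $\mu$ of $U$ that attains the first maximum in~\eqref{eq:Gamma} on the subset of $\Sigma$ of largest volume
\IF{$\lambda_{m+1}(\mu)<U(\mu)-3\eps$}
\STATE $s\leftarrow s+1$
\STATE let $w_s=w_0+\dots+w_{s-1}$ on the unrefuted candidates in $\calH(\mu)$, and $w_s=0$ elsewhere
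\STATE sieve $w_{s-2^j+1}+\dots+w_s$, where $2^j$ is the largest power of two dividing $s$
\ENDIF
\ENDWHILE
\STATE construct $\calV$ by Theorem~\ref{thm:subspace}
\end{algorithmic}
\end{algorithm}

\subsection{Computational complexity}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{assum} hold, let $N>Q(Q+1)\ell$, and put $J=1+J_\ell(\eps)$. Algorithm~\ref{alg:sub} returns a subspace with $\lambda_\calV-6\eps\le\lambda\le\lambda_\calV$ on $D$. Its cost and $\dim\calV$ are at most
\[
 (\ell+1)\,J^{\kappa^3}L^{O(1)} .
\]
For $P\le2$, it solves $O(JL^6)$ large eigenproblems.
\end{theorem}
\begin{proof}
Suppose that the loop has ended, and let $y=(y_0,g)$ be feasible for $\eta_m(\cdot\,;C)$. Then $y_0$ is at least the second maximum in~\eqref{eq:Gamma}, so $\Gamma(g)\le4\eps$ gives $y\ge U-4\eps$. Thus~\eqref{eq:goal} holds, and Theorem~\ref{thm:subspace} yields the enclosure. It remains to bound the cost.

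\emph{Candidates that are never refuted.} Let $C_*$ attain $J_\ell(\eps)$. The feasible polytope of $\eta_\ell(\cdot\,;C_*)$ has $O(J^\kappa)$ vertices $y$, and each satisfies $y\ge\lambda-\eps$. Rounding $y+\frac32\eps$ to the grid gives a candidate $a$ with $y+\eps\le a\le y+2\eps$ on $D$. Let $a_1,\dots,a_r$ be the distinct candidates so obtained. We have $r=O(J^\kappa)$ and $\log r\le\log|\calG|=O(L)$. Since $a_i\ge\lambda$, they are never refuted. By Lemma~\ref{lem:weyl},
\begin{equation}\label{eq:true}
 \min_ia_i\le\lambda_{m+1}+2\eps\quad\text{on }D .
\end{equation}

\emph{Passes that increase $s$.} In such a pass, \eqref{eq:true} shows that $\calH(\mu)$ contains some $a_i$, whose accumulated weight is doubled. The binary expansion of $s-1$ splits $w_1+\dots+w_{s-1}$ into at most $\log_2s$ blocks that have been sieved. By Lemma~\ref{lem:sieve}, the total weight of $w_s$ is therefore at most $1+\log_2s$. After $s$ such passes, some $a_i$ has been doubled at least $s/r$ times. Its last doubling gives
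\[
 2^{s/r-1}/|\calG|\le1+\log_2s .
\]
Hence $s=O(rL)$ and $\log s=O(L)$ throughout.

For each of the $O(L)$ values of $j$, at most $s/2^j$ blocks of length $2^j$ are sieved. Each has weight $O(2^jL)$ and needs $O((2^jL)^\kappa L)$ probes. Altogether there are $O(r^\kappa L^{2\kappa+2})$ probes. The number of samples that enter $U$ is thus at most
\[
 n=O(r^\kappa L^{2\kappa+3}).
\]

\emph{The other passes.} The function $\Gamma$ never increases, so $\Sigma$ only shrinks. If $\lambda_{m+1}(\mu)\ge U(\mu)-3\eps$, then all slopes for which $\mu$ attains the first maximum in~\eqref{eq:Gamma} leave $\Sigma$. As $U$ has $O(n^\kappa)$ vertices, such a pass removes at least the fraction $cn^{-\kappa}$ of $\vol\Sigma$. On the other hand, $\Gamma$ is $2P$-Lipschitz in the maximum norm. Hence $\vol\Sigma\ge c\eps^P$ as long as $\max\Gamma>4\eps$. There are therefore $O(n^\kappa L)$ such passes.

In total, $O(n^\kappa L)$ eigenproblems are solved, which is $O(JL^6)$ for $\kappa=1$. Since $n^\kappa\le J^{\kappa^3}L^{O(1)}$, Theorem~\ref{thm:subspace} gives the remaining claims.
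\end{proof}

\begin{corollary}\label{cor:opt}
For all $\ell$ and $\eps$ there is a deterministic reliable method of order $Q\ell$ and width at most $6\eps$ with the following property. If any reliable method of order $\ell$ reaches width $\eps$ on some family at cost $n$, then this method has cost at most $(\ell+1)(n+1)^{\kappa^3}L^{O(1)}$ on that family. For $P\le2$, the exponent of $n+1$ is one.
\end{corollary}
\begin{proof}
If $N\le Q(Q+1)\ell$, read the whole family with $N$ products. Otherwise run Algorithm~\ref{alg:sub}, and switch to reading the family once $N$ operations have been spent. The cost never exceeds $2N$. This suffices for small $N$ and for $n\ge N/((Q+1)(\ell+1))$. In the remaining case, $n\ge J_\ell(\eps)$ by Theorem~\ref{thm:limit}, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Three or more parameters}\label{sec:three}

For $P\ge3$, a small invariant subspace can shorten the computation considerably and still escape a given method.

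\begin{theorem}\label{thm:three}
Let $P\ge3$, $0<\tau\le1/4$, $m\ge0$ and $N\ge16+(m+1)/\tau$. Consider a deterministic reliable method of order $m$ that always reaches width at most $\tau$. For every $\eps$, there are a family and correct answers for which its cost exceeds $c/\tau$. On the same family, $O(\eps^{-1/2})$ suitable samples of order $0$ give $\lambda_\calV-\llb\le\eps$ on $D$, where $\calV$ is spanned by the sampled eigenvectors.
\end{theorem}
\begin{proof}
Put $\alpha=(1+\mu_3)/2$, $\beta=1-\alpha$ and $\gamma=2-\sqrt2$, and define
\[
 G(\alpha,x)=\begin{bmatrix}\alpha&x\\x&-\alpha\end{bmatrix}\oplus(\gamma\alpha-2x)\oplus(\gamma\alpha+2x),\qquad
 M(\mu)=\tfrac12\big(G(\alpha,\mu_1)\otimes I+I\otimes G(\beta,\mu_2)\big).
\]
The $16\times16$ family $M$ satisfies Assumption~\ref{assum}, with $\|M_0\|_2\le\frac12$. The smallest eigenvalue $g(\alpha,x)$ of $G$ is $-\sqrt{\alpha^2+x^2}$ for $|x|\le\alpha$ and $\gamma\alpha-2|x|$ for $|x|\ge\alpha$. That of $M$ is
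\[
 f(\mu)=\tfrac12\big(g(\alpha,\mu_1)+g(\beta,\mu_2)\big)\le0 .
\]

\emph{The answers.} We answer the first $\lfloor c/\tau\rfloor$ operations, with $c\le1$, while defining the family on a growing invariant subspace $\calX$. If the method supplies a vector outside $\calX$, we add its orthogonal component to $\calX$ and let $A(\mu)$ act on it as the identity. Then (M) and (S) can be answered within $\calX$. For (E) at $\nu$, let $y$ be the Rayleigh function of a lowest eigenvector of $M(\nu)$, so that $y\ge f$ and $y(\nu)=f(\nu)$. We return $m+1$ new orthonormal vectors $v\perp\calX$, set $A_qv=y_qv$, and add them to $\calX$. Call $y$ \emph{revealed}.

At least $16$ dimensions remain unused. We complete the family either by the identity, or by $M+\delta I$ and the identity, where $0<\delta\le\min\{\tau,\eps\}/2$. All answers are correct for both completions.

On the square $|\mu_1|,|\mu_2|\le\frac12$, $\mu_3=\dots=\mu_P=0$, the function $f$ is strongly concave. An affine majorant is thus within $2\tau$ of $f$ only on a set of area $O(\tau)$. For small $c$, there is a point at which all revealed functions exceed $f+2\tau$. There the smallest eigenvalues of the two completions differ by more than $\tau$, so the method cannot have stopped. We take the second completion, for which $f\le\lambda\le f+\delta$.

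\emph{A good lower bound.} Nothing depends on $\mu_4,\dots,\mu_P$, so we repeat each sample at all vertices of the cube in these variables and then ignore them. Let $0<\alpha<1$. Let $x^+$ be the point of $[-1,1]$ nearest to $\mu_1/\alpha$, and put $x^-=(\mu_1-\alpha x^+)/\beta\in[-1,1]$. Since $g$ is homogeneous, and linear on each sector $\pm x\ge\alpha\ge0$,
\[
 g(\alpha,\mu_1)=\alpha g(1,x^+)+\beta g(0,x^-).
\]
Exchanging $\alpha$ and $\beta$ gives $z^\pm\in[-1,1]$ with $\mu_2=\alpha z^++\beta z^-$ and $g(\beta,\mu_2)=\alpha g(0,z^+)+\beta g(1,z^-)$. Hence
\[
 \mu=\alpha(x^+,z^+,1)+\beta(x^-,z^-,-1),\qquad f(\mu)=\alpha f(x^+,z^+,1)+\beta f(x^-,z^-,-1).
\]
As $\llb$ is concave, it suffices to obtain $\llb\ge f-\eps/2$ on the faces $\mu_3=\pm1$. On the first face, $f=-\frac12\sqrt{1+\mu_1^2}-|\mu_2|$. A grid of mesh size at most $\sqrt\eps$ in $\mu_1$, with $\mu_2\in\{-1,0,1\}$, is enough there. The second face is symmetric. This takes $O(\eps^{-1/2})$ samples.

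\emph{A good upper bound.} Add the $16$ samples with $\mu_3=0$ and $\mu_1,\mu_2\in\{x_1,x_2,\pm\frac34\}$, where $x_1\ne x_2$ lie in $(-\frac12,\frac12)$. At these points the smallest eigenvalue of $M$ is simple, and $f$ has a unique tangent plane. Choose $x_1,x_2$ so that this plane is not revealed at any of the twelve points that involve $x_1$ or $x_2$; this excludes finitely many values. For small $\delta$, the eigenvectors at these twelve points come from $M+\delta I$. They span its $4\times4$ block and its four $2\times2$ blocks. At each of the other four points, $f$ locally equals one of the four scalar blocks of $M$. For small $\delta$, the Rayleigh function of the sampled eigenvector equals that block or exceeds it by $\delta$. Hence $\lambda_\calV\le f+\delta\le\llb+\eps$.
\end{proof}

Taking $\tau=6\eps$ shows that the exponent of $n+1$ in Corollary~\ref{cor:opt} cannot be less than two for $P\ge3$. This remains true if the method may compute more eigenpairs per sample and lose logarithmic factors in the tolerance.

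\section{Extension to concave functions}\label{sec:ext}

The proof of Theorem~\ref{thm:scm} uses only that $\lambda(\mu)=\min_{y\in Y}y(\mu)$ for a compact set $Y\subset[-1,1]^Q$, and that a sample returns a minimizer. The theorem therefore holds for every such function. This covers optimal value functions of problems whose linear objective depends affinely on $\mu$. It provides, for any fixed number of parameters and with a logarithmic loss in the tolerance, a guarantee of the kind that was obtained for planar curves in~\cite{DDY}.

\section{Conclusions}

For affine families on a cube, the samples of SCM can be chosen optimally for each family up to logarithmic factors, whatever the fixed number of parameters. For subspace methods with one or two parameters, the number $J_\ell(\eps)$ governs the cost of a rigorous enclosure, up to logarithmic factors and constant factors in the tolerance and in the number of eigenpairs. This number is determined by two eigenvalue functions alone, and it can be bounded even when every fixed gap vanishes on an open set.

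For $P\ge3$, we have only located the best exponent in Corollary~\ref{cor:opt} between $2$ and $\lceil P/2\rceil^3$. We do not know whether the linear solves in Algorithm~\ref{alg:sub}, or the logarithmic loss of tolerance in Theorem~\ref{thm:scm}, can be avoided. Nonlinear coefficient functions and practical variants of both algorithms also remain open.

\appendix
\section{Proof of Lemma~\ref{lem:grow}}\label{app}

By affine invariance, let $S$ be the standard simplex, of volume $1/Q!$. The volume of a convex body is at most its inradius times its surface area, and the surface area of $Z\cap S$ is at most that of $S$. Hence $Z$ contains a ball of radius $2r$ around some $x\in S$, where $r>0$ depends only on $Q$.

Put $\rho=3(2/r)^{Q-1}$. If $K$ is large enough, $Z$ does not lie in the ball of radius $2\rho$ around $x$. So it contains $x+2\rho u_1$ for some unit vector $u_1$. By convexity, it contains the ball of radius $r$ around $x+\rho u_1$. Extend $u_1$ to an orthonormal basis $u_1,\dots,u_Q$. The simplex with the vertices
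\[
 x,\quad x+\rho u_1,\quad x+\tfrac r2u_2,\quad\dots,\quad x+\tfrac r2u_Q
\]
has volume $3\vol S$, and its vertices stay in $Z$ when moved by at most $r/2$.

These vertices lie in a bounded set that depends only on $Q$, on which the volume is uniformly continuous. There is thus a mesh size $h=h(Q)$ such that rounding them to $h\mathbb Z^Q$ moves them by at most $r/2$ and leaves a volume of at least $2\vol S$. Let $\calF(S)$ consist of all simplices of volume at least $2\vol S$ whose vertices lie in $h\mathbb Z^Q$ and within distance $\rho+r$ of $S$. This family is finite, and we increase $K$ so that $|\calF(S)|\le K$. \qed

\end{document}
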